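# Fixed-Point Constraints with Unknown Permutations Modulo Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation fixed-point constraints support equational reasoning modulo α-equivalence and commutativity. Existing calculi treat concrete permutations, whereas lemmas about binders usually quantify over permutations. We study *judgement schemata*, whose permutations may contain variables, and ask whether all instances of a schema are valid.

Suppose that the signature has a commutative symbol, and that contexts consist of words in the permutation variables, swappings, and concrete permutations of finitely many prescribed cycle types. We prove that validity in all commutative nominal algebras is coNP-complete if these types are among (2), (3) and (2,3), and $\Pi^0_1$-complete otherwise. Over ground terms, words and swappings already make validity $\Pi^0_1$-complete. Both undecidability results hold for a fixed context and two permutation variables. Without commutative symbols, validity over ground terms is coNP-complete for arbitrary contexts.

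## 1 Introduction

The nominal approach to syntax with binders [8] explains renaming by the action of permutations on atoms. When an operator is commutative, a permutation can fix a term while moving its free atoms, as $(a\ b)$ does for $a+b$. Freshness constraints cannot record such symmetries. This led to *fixed-point constraints* $\pi\curlywedge X$, which abbreviate $\pi\cdot X\approx X$ [3,5].

Caires-Santos, Fernández and Nantes-Sobrinho [6] gave a sound and complete calculus for judgements whose contexts contain such constraints, with permutations of arbitrary cycle type. Its variable rule tests membership in a finite permutation group, so each judgement can be decided.

The laws used in reasoning about binders are seldom single judgements. For instance,

$$P\curlywedge X,\ (a\ b)\curlywedge X\ \vdash\ (P\cdot a\ \ P\cdot b)\cdot X\approx X$$

holds for every permutation $P$. A proof assistant meets goals in this form, with $P$ a variable. Can one decide whether all instances of such a schema hold? We show that the answer depends on the cycle types of the concrete permutations in the context.

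**Contributions.** We add permutation variables to the judgements of [6], using the expressions of equivariant unification [7]. A *word* is a product of permutation variables and their inverses.

- If each hypothesis is a word, a swapping or a 3-cycle, then validity in all algebras is coNP-complete. The conclusion is unrestricted (Theorem 1).
- Given a commutative symbol, this boundary is exact. Cycle type (2,3) reduces to the previous case. Any further type, together with words and swappings, makes validity $\Pi^0_1$-complete (Theorem 3). Thus two overlapping swappings may be multiplied in a hypothesis without losing decidability, but two disjoint ones may not.
- Over ground terms, validity of arbitrary schemata is coNP-complete if no symbol is commutative (Theorem 2). With a commutative symbol it is $\Pi^0_1$-complete, even for contexts of words and swappings (Theorem 4).

All proofs are in the Appendix.

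## 2 Preliminaries

We recall the notions that we need; see [6,14] for details.

**Groups and Permutations.** Let $\mathbb A$ be a countably infinite set of atoms. The set of atoms moved by $\pi$ is $\mathrm{dom}(\pi)$. For $B\subseteq\mathbb A$, the finite permutations with domain in $B$ form the group $\mathrm{Perm}(B)$, and the even ones form $\mathrm{Alt}(B)$. The finite permutations fixing $B$ pointwise form $\mathrm{Fix}(B)$.

The *cycle type* of $\pi\neq\mathrm{id}$ lists the lengths of its non-trivial cycles. A set $B$ is a *block* of a group $G$ if every $gB$, for $g\in G$, equals $B$ or is disjoint from it.

A transitive group generated by cycles of prime length is primitive, because a $p$-cycle that moved a block of size at least two would move at least $2p$ points. Jordan's theorems on primitive groups [19, Theorems 13.3 and 13.9] therefore give:

> **(J)** Let $B$ be finite, and let $K\le\mathrm{Perm}(B)$ be transitive and generated by cycles of prime length. If $K$ contains a swapping, a 3-cycle, or a $p$-cycle with $p$ prime and $p+3\le|B|$, then $K\supseteq\mathrm{Alt}(B)$.

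**Nominal Sets.** A *nominal set* is a $\mathrm{Perm}(\mathbb A)$-set in which every stabiliser $\mathrm{Stab}(x)$ contains $\mathrm{Fix}(D)$ for some finite $D$. The least such $D$ is $\mathrm{supp}(x)$, and $a\#x$ means $a\notin\mathrm{supp}(x)$. If $c\#x$, then $a\#x$ iff $(a\ c)\cdot x=x$. If a group $G$ contains $\mathrm{Fix}(D)$, with $D$ finite, then $\mathrm{Perm}(\mathbb A)/G$ is a nominal set, and the coset $G$ has stabiliser $G$.

**Nominal Algebras.** Fix a finite signature $\Sigma$ in which some binary symbols may be commutative. We write $+$ for such a symbol. An *algebra* is a nominal set with:

- an injective equivariant interpretation of atoms;
- an equivariant abstraction $[a]x$ satisfying $a\#[a]x$;
- equivariant operations for $\Sigma$, commutative where required.

Ground terms modulo α-equivalence and commutativity form an algebra $\mathcal T$. Allowing the elements of a nominal set $\mathcal X$ as additional leaves gives the free algebra $\mathcal T(\mathcal X)$. Its constructors have disjoint images and are injective, apart from commutativity and α-renaming. In particular, $[a]x=[a]y$ iff $x=y$.

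## 3 Stabilisers in Nominal Sets

Swappings and 3-cycles contribute to a stabiliser in a simple way. The *classes of $x$* are the classes of the least equivalence on $\mathbb A$ that relates atoms moved by a common swapping or 3-cycle in $\mathrm{Stab}(x)$. A class is *full* if it contains the domain of a swapping in $\mathrm{Stab}(x)$.

**Lemma 1.** *If $C$ is a class of $x$, then $\mathrm{Alt}(C)\le\mathrm{Stab}(x)$. If $C$ is full, then $\mathrm{Perm}(C)\le\mathrm{Stab}(x)$.*

Ground terms have only some of the symmetries available in nominal sets. The following elementary lemma is a version for groups of the doubling construction in [2].

**Lemma 2 (Symmetries of ground terms).**

1. *Suppose $+\in\Sigma$. If $D\ne\emptyset$ is finite and $K\le\mathrm{Perm}(D)$ is a 2-group, then some $x\in\mathcal T$ has stabiliser $K\circ\mathrm{Fix}(D)$.*
2. *A 3-cycle that fixes $x\in\mathcal T$ moves no atom of $\mathrm{supp}(x)$.*

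Other cycle types can constrain the whole stabiliser.

*Example 1.* Suppose that $(a_1\ a_2)$ and $\sigma=(a_1\ a_3)(a_2\ a_4)$ fix $x$, but $(a_1\ a_3)$ does not. If $(a_1\ e)$ fixed $x$ for a fifth atom $e$, then so would its conjugate $(a_3\ e)$ by $\sigma$, and hence $(a_1\ a_3)$. The case $e=a_4$ is also impossible, since $(a_3\ a_4)$ fixes $x$. So $a_2$ is the only atom that can be swapped with $a_1$. Consequently, *every* permutation fixing $x$ and $a_1$ fixes $a_2$.

**Definition 1 (Gadget).** Fix an atom $c$. A *gadget* consists of:

- finite sets $B\subseteq A\subseteq\mathbb A\setminus\{c\}$ with $|B|\ge2$;
- a set $\Pi\subseteq\mathrm{Perm}(A)$ of *required* permutations;
- a set $\Pi^-\subseteq\mathrm{Perm}(A\cup\{c\})\setminus\langle\Pi\rangle$ of *forbidden* permutations.

An element $x$ *obeys* the gadget if $c\#x$ and $x$ is fixed by all required permutations and by no forbidden one. The gadget is *rigid* if $B$ is a block of $\mathrm{Stab}(x)$ for every element $x$ of a nominal set that obeys it. It is *ground-rigid* if this holds for $x\in\mathcal T$.

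**Lemma 3 (Existence of gadgets).**

1. *For each cycle type $\lambda\notin\{(2),(3),(2,3)\}$ there is a rigid gadget whose required permutations are swappings or have type $\lambda$. For $\lambda=(2,2)$, the group $\langle\Pi\rangle$ can be taken to be a 2-group.*
2. *The gadget with $A=B=\{a_1,a_2\}$, $\Pi=\{(a_1\ a_2)\}$ and $\Pi^-=\{(a_1\ c)\}$ is ground-rigid.*

## 4 Judgement Schemata

Let $P,Q,\ldots$ be permutation variables. Atom expressions, permutation expressions and terms are given by

$$u,v::=a\mid\pi\cdot u\qquad\quad \pi::=\mathrm{id}\mid P\mid P^{-1}\mid(u\ v)\mid\pi\circ\pi'$$

$$s,t::=u\mid\pi\cdot X\mid\mathsf f(t_1,\ldots,t_n)\mid[u]t.$$

A swapping of equal atoms denotes the identity. A permutation expression is a *word* if it contains no swapping, and *concrete* if it contains no variable. The *leaves* of a term are its subterms of the forms $u$ and $\pi\cdot X$.

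**Definition 2 (Schema).** A *schema* has the form $\mathsf N\bar c.(\Upsilon\vdash s\approx t)$. Here $\mathsf N$ is the new-quantifier, and the *context* $\Upsilon$ is a finite set of *hypotheses* $\pi\curlywedge X$.

An *assignment* $\theta$ maps the permutation variables to finite permutations fixing $\bar c$. It turns the schema into an ordinary judgement, called an *instance*.

**Definition 3 (Validity).** Let $\varsigma$ be a valuation in an algebra. The pair $(\theta,\varsigma)$ *satisfies the context* if $\bar c$ is fresh for every $\varsigma(X)$ and all hypotheses hold. It is a *refutation* if, in addition, $s$ and $t$ have different values. A schema is *valid* if it has no refutation, and *ground-valid* if it has none in $\mathcal T$.

Thus $\mathsf N$ scopes over the whole judgement. By equivariance, adding unused names to $\bar c$ does not affect refutability. Our arguments are semantic and do not depend on a particular calculus for the instances.

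**Expressivity.** If $c\in\bar c$ does not occur in $u$ or $v$, then $(u\ c)\curlywedge X$ says $u\#X$, and $(u\ c)\cdot v\approx v$ says $u\ne v$. Commutativity provides disjunction: define $s\approx s'\vee t\approx t'$ to be the equation

$$(s+t)+(s'+t')\ \approx\ (s'+t)+(s+t').$$

**Lemma 4 (Disjunction).** *In every algebra, this equation holds if one of its disjuncts holds. In $\mathcal T(\mathcal X)$ it holds only then.*

*Example 2.* Let $R=(a\ \ P\cdot a)\circ P$, and take the context

$$P^2\curlywedge X,\qquad(a\ c)\curlywedge X,\qquad R^2\curlywedge Y,\qquad(P\cdot a\ \ c)\curlywedge Y.$$

It entails $P\cdot a\,\#\,X\ \vee\ (R\circ P)\cdot a\,\#\,Y$. Indeed, if the $P$-cycle of $a$ has odd length $n$, then $P\cdot a$ lies in the $P^2$-orbit of $a$. If $n$ is even, the $R$-cycle of $P\cdot a$ has odd length $n-1$, and the same argument applies to $Y$. So validity can rest on counting around the cycles of an unknown permutation.

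### 4.1 Normalisation

A schema is *levelled* if there are names $c_1,c_2,\ldots$ in $\bar c$ such that every abstraction below exactly $i-1$ others binds $c_i$.

**Lemma 5.** *Every schema can be transformed in polynomial time into a levelled schema that has the same hypotheses and is refutable in the same algebras.*

For a levelled schema, let $E$ be a set of pairs consisting of a leaf of $s$ and a leaf of $t$. Define $\equiv_E$ on subterms recursively. Two leaves are related if they form a pair in $E$. Two other terms are related if they have the same root and their arguments are related in order, or in either order for a commutative root.

Dynamic programming decides $s\equiv_Et$ in polynomial time. If all pairs in $E$ have equal values, then $s\equiv_Et$ implies that $s$ and $t$ have equal values. The converse holds in $\mathcal T(\mathcal X)$ when the variables take values in $\mathcal X$ and $E$ contains all pairs with equal values.

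### 4.2 A decision procedure for tame schemata

**Definition 4 (Tame schema).** A schema is *tame* if the permutation in each hypothesis is a word, or has the form $(u\ v)$ or $(u\ v)\circ(v\ v')$.

Take a tame levelled schema with $|\bar c|\ge2$. For every variable $X$ and all distinct $c,c'\in\bar c$, add the redundant hypothesis $(c\ c')\curlywedge X$.

For each pair of leaves $\pi\cdot X$ and $\pi'\cdot X$, write $\pi'^{-1}\circ\pi$ as $\tau\circ w$, where $\tau$ is a product of swappings and $w$ is a word. This takes polynomial time, using $w\circ(u\ v)=(w\cdot u\ \ w\cdot v)\circ w$. We call $\tau\circ w$ a *test on $X$*.

A *graph* is a set with a partial injection for each permutation variable. Words act on it partially, by following edges. *Folding* [18] computes, in polynomial time, the finest quotient of a finite edge-labelled digraph that is a graph. Every edge-preserving map into a graph factors through this quotient.

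A *diagram* is a finite graph $\Gamma$ of atoms such that:

- $\Gamma$ contains the atoms of the schema;
- every permutation variable fixes $\bar c$;
- the edges of $\Gamma$ suffice to evaluate all atom expressions in the hypotheses, leaves and tests.

Every assignment extends a diagram of polynomial size. Given a diagram $\Gamma$, we carry out the following steps for each variable $X$.

1. Attach to a vertex $o$ a loop for each word hypothesis on $X$ and a path for the word of each test on $X$. Fold, obtaining a connected graph $\Delta_X$. Every closed path at $o$ spells an element of the subgroup $H_X$ of the free group generated by the word hypotheses [18].
2. In the product graph $\Delta_X\times\Gamma$, identify $(o,d)$ with $(o,e)$ whenever some non-word hypothesis on $X$ moves both $d$ and $e$. Fold, obtaining a quotient map $\phi_X:\Delta_X\times\Gamma\to\Theta_X$.
3. *Mark* each connected component of $\Theta_X$ that contains some $\phi_X(o,d)$, where $d$ is moved by a non-word hypothesis on $X$ whose value is a swapping.

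A test $\tau\circ w$ on $X$ *passes* if $w\cdot o=o$, and $\tau$ preserves each fibre of $\phi_X(o,-)$ and is even on the fibres over unmarked vertices. Let $E(\Gamma)$ consist of the pairs of atom leaves with equal values and the pairs of suspensions whose tests pass.

**Lemma 6 (Correctness).** *Let $\Gamma$ be a diagram.*

1. *(Soundness) If $\theta$ extends $\Gamma$ and $(\theta,\varsigma)$ satisfies the context, then all pairs in $E(\Gamma)$ have equal values.*
2. *(Completeness) There is such a pair $(\theta,\varsigma)$ in some $\mathcal T(\mathcal X)$, with $\varsigma$ taking values in $\mathcal X$, for which no other pair of leaves has equal values.*

**Theorem 1.** *For every $\Sigma$, validity of tame schemata is coNP-complete. Hardness holds for the empty context.*

Over ground terms without commutativity, tameness is unnecessary.

**Theorem 2.** *If $\Sigma$ has no commutative symbol, ground validity of arbitrary schemata is coNP-complete.*

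## 5 Undecidability

Throughout this section, $+\in\Sigma$. Gadgets allow a schema to compare the stabilisers of two atoms. We first show that such comparisons can simulate a machine.

**Definition 5 (Stabiliser system).** A *stabiliser system* is a finite set of conditions

$$u=v,\qquad u\ne v,\qquad\mathrm{St}(h_1,\ldots,h_m;\,u,v),$$

where the $h_i$ are words and $u,v$ are words applied to atoms. An assignment $\theta$ satisfies the last condition if the values of $u$ and $v$ have the same stabiliser in $\langle\theta(h_1),\ldots,\theta(h_m)\rangle$.

Fix a pair $I_+,I_-\subseteq\mathbb N$ of effectively inseparable, recursively enumerable sets [16].

**Lemma 7.** *There are a stabiliser system $\mathcal E$ and a computable sequence of atom equations $\eta_n$ such that:*

1. *if $n\in I_+$, then $\mathcal E\cup\{\eta_n\}$ has no solution;*
2. *if $n\in I_-$, then it has a solution whose values generate a finite 2-group.*

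### 5.1 From stabiliser systems to schemata

Fix a gadget with $A=\{a_1,\ldots,a_r\}$ and $a_1,a_2\in B$, whose atoms, including $c$, do not occur in $\mathcal E$. We define hypotheses and *requirements*. Every atom equation and disequation of $\mathcal E\cup\{\eta_n\}$ is a requirement.

For each condition $\mathrm{St}(h_1,\ldots,h_m;u,v)$, take new permutation variables $S,S'$ and require

$$S\cdot a_1=u,\qquad S'\cdot a_1=v,\qquad S\cdot a_2=S'\cdot a_2.$$

For each $R\in\{S,S'\}$, take three new variables $X,Y_1,Y_2$ and add the following.

| Variable | Hypotheses | Requirements |
|---|---|---|
| $X$ | $R^{-1}h_iR\curlywedge X$ for all $i$, and $\pi\curlywedge X$ for $\pi\in\Pi$ | $\pi\cdot X\ne X$ for $\pi\in\Pi^-$ |
| $Y_j$ | $R^{-1}h_iR\curlywedge Y_j$ for all $i$, and $(b\ c)\curlywedge Y_j$ for $b\in B\setminus\{a_j\}$ | $(a_j\ c)\cdot Y_j\ne Y_j$ |

The negation of each requirement can be written as an equation. Let $\mathcal S_n$ be the schema that quantifies $c$, has these hypotheses, and concludes the disjunction of these negations. Its context does not depend on $n$.

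**Lemma 8 (Reduction).**

1. *Let $n\in I_+$. Then $\mathcal S_n$ is valid if the gadget is rigid, and ground-valid if it is ground-rigid.*
2. *Let $n\in I_-$. Then $\mathcal S_n$ has a refutation, and it has one in $\mathcal T$ if $\langle\Pi\rangle$ is a 2-group.*
3. *Both statements remain true after replacing the permutation variables $P_1,P_2,\ldots$ of $\mathcal S_n$ by the words $Q^iPQ^{-i}$.*

### 5.2 The classification

For a set $\Xi$ of cycle types, a *$\Xi$-schema* is one in which the permutation of each hypothesis is a word or is concrete with type in $\Xi$.

**Theorem 3 (Dichotomy).** *Let $+\in\Sigma$, and let $\Xi$ be a finite set of cycle types containing $(2)$. Validity of $\Xi$-schemata is coNP-complete if $\Xi\subseteq\{(2),(3),(2,3)\}$. Otherwise it is $\Pi^0_1$-complete, even for one fixed context and two permutation variables.*

**Theorem 4 (Ground terms).** *Let $+\in\Sigma$.*

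1. *Ground validity of $\{(2)\}$-schemata is $\Pi^0_1$-complete, even for one fixed context and two permutation variables.*
2. *No decidable set of $\{(2),(2,2)\}$-schemata contains all the valid ones and only ground-valid ones.*

In the $\Pi^0_1$-complete cases, no recursively enumerable proof system for schemata is both sound and complete.

A ground refutation is a solution of the hypotheses together with $c\#X$ for each $X$, $P\cdot c\approx c$ for each $P$, and $s\not\approx t$. Hence:

**Corollary 1.** *If $+\in\Sigma$, ground solvability of systems consisting of equations, freshness constraints and one disequation is undecidable, even with only two permutation variables.*

## 6 Related Work

Fixed-point constraints were introduced in [3] and given nominal semantics in [5,6]. These works use concrete permutations. The special role of powers of two in ground solutions appears in [2].

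Cheney [7] introduced unification with permutation variables and decided it for free function symbols; see also Lakin [12]. Our diagrams play the role of his permutation graphs, and our coNP lower bound is a variant of his NP-hardness result. Over free symbols, a permutation fixes a ground term only if it fixes its support pointwise, so Example 1 cannot arise there.

The proof of Lemma 6 combines Stallings foldings [18], Hall's completion of finite graphs [9], and the technique of extending partial symmetries by labelling points with functions, as in Hodkinson and Otto [10]. It is related to the separability results of Ribes and Zalesskii [15].

Slobodskoi [17] proved the universal theory of finite groups undecidable, and Kharlampovich [11] did the same for finite nilpotent groups. Bridson and Wilton [4] proved that extending partial permutations subject to composition constraints is undecidable. These results allow equations between permutations, which schemata do not contain. Our gadgets recover such equations on an orbit from fixed-point constraints.

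Undecidability of stabiliser systems could also be deduced from [17]. We give a direct construction because ground terms require solutions that generate 2-groups. Its coding of configurations by conjugates of one element follows the idea of modular machines [1].

## 7 Conclusion

We classified by cycle type the contexts, containing words and swappings, whose schematic consequences modulo commutativity are decidable. For tame contexts, a prover can use a coNP procedure that is complete for the nominal set semantics. With any cycle type beyond (2), (3) and (2,3), or over ground terms with a commutative symbol, every sound effective method is incomplete.

Two cases remain open: schemata with a single permutation variable, and validity of non-tame schemata in all algebras when no symbol is commutative.

## A Proofs of Section 3

*Proof (of Lemma 1).* We may assume $|C|\ge2$. Every finite subset of $C$ lies in a finite set $B\subseteq C$ on which some swappings and 3-cycles from $\mathrm{Stab}(x)\cap\mathrm{Perm}(B)$ generate a transitive group. By (J), this group contains $\mathrm{Alt}(B)$. If $C$ is full, we can include a swapping among the generators and obtain $\mathrm{Perm}(B)$. ∎

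*Proof (of Lemma 2).* (1) Write $D=\{d_1,\ldots,d_n\}$. The term

$$x_0=(\cdots((d_1+d_1)+d_2)+\cdots)+d_n$$

has stabiliser $\mathrm{Fix}(D)$. Choose subgroups $1=K_0<\cdots<K_m=K$, each of index two in the next, and elements $g_i\in K_i\setminus K_{i-1}$. Put $x_i=x_{i-1}+g_i\cdot x_{i-1}$.

Assume $\mathrm{Stab}(x_{i-1})=K_{i-1}\circ\mathrm{Fix}(D)$. The two summands form a $K_i$-orbit and are supported by $D$, so $K_i\circ\mathrm{Fix}(D)$ fixes $x_i$. Conversely, a permutation fixing $x_i$ sends $x_{i-1}$ to one of the summands. It therefore lies in

$$\mathrm{Stab}(x_{i-1})\cup g_i\,\mathrm{Stab}(x_{i-1})=K_i\circ\mathrm{Fix}(D).$$

Take $x=x_m$.

(2) Let a 3-cycle $\gamma$ fix $x$, and use induction on $x$. The case of an atom is immediate. If $x$ is an application, then $\gamma$ fixes each argument. For a commutative symbol, this holds because an element of order three acts trivially on a set of at most two elements. If $x$ is an abstraction, write it as $[e]y$ with $e\notin\mathrm{dom}(\gamma)$. Then $\gamma$ fixes $y$. ∎

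*Proof (of Lemma 3).* (1) There are two cases.

*Case 1: $\lambda$ has a composite length or a repeated length.* Take $\sigma$ of type $\lambda$ and put $A=\mathrm{dom}(\sigma)$. If a cycle has length $pm$ with $p,m\ge2$, let $B$ be an orbit of $\sigma^p$ in that cycle. Otherwise let $B$ contain one atom from each of two cycles of equal length. In both situations $|B|\ge2$, the sets $\sigma^iB$ are pairwise equal or disjoint, and $\sigma B\ne B$.

Choose $a_1\in B$. Require $\sigma$ and the swappings in $\mathrm{Perm}(B)$, and forbid $(a_1\ e)$ for $e\in A\setminus B$. The group $\langle\Pi\rangle$ permutes the sets $\sigma^iB$, so it contains no forbidden permutation. For $\lambda=(2,2)$ it is dihedral of order eight.

Let $x$ obey the gadget. The relation $(d\ e)\in\mathrm{Stab}(x)$ is an equivalence on atoms, invariant under $\mathrm{Stab}(x)$. The equivalence class $C$ of $a_1$ is therefore a block, and $C\cap A=B$. Since $\sigma(a_1)\notin C$, we have $\sigma C\cap C=\emptyset$. Hence $C\subseteq\mathrm{dom}(\sigma)=A$, and so $C=B$.

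*Case 2: the lengths in $\lambda$ are distinct primes.* One of them is some $p\ge5$. Choose a finite set $B$ and a transitive group $K\le\mathrm{Perm}(B)$, generated by $p$-cycles and containing no 3-cycle, with $|B|$ maximal. This is possible: the group generated by one $p$-cycle qualifies, and (J) gives $|B|\le p+2$.

Let $\sigma'$ have the remaining cycle lengths of $\lambda$ and a domain disjoint from $B$. Put $A=B\cup\mathrm{dom}(\sigma')$. Require $\gamma\circ\sigma'$ for each $p$-cycle $\gamma\in K$, and forbid the 3-cycles in $\mathrm{Perm}(B)$. The order of $\sigma'$ is prime to $p$, so $\langle\Pi\rangle=K\times\langle\sigma'\rangle$. This group contains no forbidden permutation.

Let $x$ obey the gadget, and suppose that $gB$ meets $B$ but differs from it, for some $g\in\mathrm{Stab}(x)$. The subgroup $\langle K,gKg^{-1}\rangle$ of $\mathrm{Stab}(x)$ is generated by $p$-cycles and transitive on the larger set $B\cup gB$. By maximality it contains a 3-cycle. By (J) it then contains $\mathrm{Alt}(B)$, a contradiction.

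(2) If $x\in\mathcal T$ obeys the gadget, then $a_1\in\mathrm{supp}(x)$. Suppose that $g\in\mathrm{Stab}(x)$ and $|gB\cap B|=1$. Then $(a_1\ a_2)\circ(ga_1\ \,ga_2)$ is a 3-cycle that fixes $x$ and moves $a_1$. This contradicts Lemma 2(2). ∎

## B Proofs of Section 4

*Proof (of Lemma 4).* If $s=s'$, the two sides coincide. If $t=t'$, they differ by commutativity. In $\mathcal T(\mathcal X)$, the equation implies $s+t=s'+t$ or $s+t=s+t'$. Comparing the multisets of arguments gives $s=s'$ or $t=t'$. ∎

*Proof (of Lemma 5).* Add new names $c_1,c_2,\ldots$ to $\bar c$. Replace each binder at depth $i$ by $c_i$. To a leaf whose original binders were $u_1,\ldots,u_k$, from the outside in, apply $(u_1\ c_1)\circ\cdots\circ(u_k\ c_k)$.

In any algebra, if $c\#u$ and $c\#x$, then both $u$ and $c$ are fresh for $[u]x$. Thus $[u]x=(u\ c)\cdot[u]x=[c]((u\ c)\cdot x)$. Applying this identity from the root downwards shows that values are unchanged. ∎

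### B.1 Soundness

*Proof (of Lemma 6(1)).* The claim is clear for atom leaves. Fix $X$, and let $x=\varsigma(X)$. For $\delta\in\Delta_X$, put $x_\delta=\theta(g)\cdot x$, where $g$ is any word with $g\cdot o=\delta$. This is well defined because $\theta(H_X)$ fixes $x$.

Consider the graph whose vertices are the pairs $(\delta,C)$, with $C$ a class of $x_\delta$. Its $P$-edges go from $(\delta,C)$ to $(P\delta,\theta(P)C)$ whenever $P\delta$ is defined. Fullness is constant on its connected components.

Send $(\delta,d)\in\Delta_X\times\Gamma$ to the pair $(\delta,C)$ with $d\in C$. This map preserves edges and respects the identifications of step 2, so it factors through $\phi_X$. Hence each fibre of $\phi_X(o,-)$ lies in a class of $x$, and that class is full if the vertex is marked.

If $\tau\circ w$ passes, then $w\in H_X$, so $\theta(w)$ fixes $x$. By Lemma 1, the restriction of $\tau$ to each fibre also fixes $x$. So $\tau\circ\theta(w)$ fixes $x$, and the two leaves have equal values. ∎

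### B.2 Completeness

*Proof (of Lemma 6(2)).* Extend each partial injection $P$ of each $\Theta_X$ to a permutation $\hat P$ that preserves connected components. Let

$$\Omega=\Gamma\times\prod_X\Theta_X^{\,\Delta_X},$$

and write $\omega_X:\Delta_X\to\Theta_X$ for the $X$-component of $\omega\in\Omega$. Identify $d\in\Gamma$ with $(d,(\phi_X(-,d))_X)$.

*Step 1: extending the diagram.* We extend each partial injection $P$ of $\Gamma$ to a permutation of $\Omega$ such that

$$(P\omega)_X(P\delta)=\hat P(\omega_X(\delta))\quad\text{whenever }P\delta\text{ is defined in }\Delta_X.\tag{1}$$

Let $J$ be the set of pairs $(X,\delta)$ for which $P\delta$ is defined, and put

$$\alpha(\omega)=\big(\hat P(\omega_X(\delta))\big)_{(X,\delta)\in J},\qquad\beta(\omega)=\big(\omega_X(P\delta)\big)_{(X,\delta)\in J}.$$

Each map reads pairwise distinct coordinates of $\omega$. So both are onto $\prod_{(X,\delta)\in J}\Theta_X$, and all their fibres have the same size. Since $\phi_X$ preserves edges, $\beta(Pd)=\alpha(d)$ whenever $Pd$ is defined in $\Gamma$. For each $y$, we can therefore extend $P$ to a bijection $\alpha^{-1}(y)\to\beta^{-1}(y)$. This gives (1).

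Put $\kappa_X(\omega)=\omega_X(o)$. Each word hypothesis $h$ on $X$ labels a loop at $o$, so (1) gives $\kappa_X(h\omega)=\hat h(\kappa_X(\omega))$. Thus $H_X$ permutes the fibres of $\kappa_X$ and preserves their marks.

*Step 2: the assignment.* Complete the partial injections of each $\Delta_X$ to permutations. Let $W$ be the disjoint union of these completed graphs and a second copy of $\Omega$. Identify the elements of $(\Omega\setminus\Gamma)\cup W$ with new atoms. Let $\theta(P)$ act as $P$ on $\Omega\cup W$ and fix all other atoms.

*Step 3: the valuation.* For each $X$, partition $\mathbb A\setminus W$ into *cells*. These are the fibres of $\kappa_X$, with all atoms outside $\Omega\cup W$ added to the fibre containing $\bar c$. The hypotheses $(c\ c')\curlywedge X$ ensure that $\bar c$ lies in one fibre and that this fibre is marked. Its cell is $\theta(H_X)$-invariant, since $\theta$ fixes $\bar c$.

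Let $N_X$ consist of the finite permutations that fix $W$ pointwise, preserve every cell, and are even on the unmarked cells. The group $\theta(H_X)$ normalises $N_X$, so $G_X=N_X\circ\theta(H_X)$ is a group. It contains all finite permutations of the cofinite cell of $\bar c$.

Hence $\mathcal X=\coprod_X\mathrm{Perm}(\mathbb A)/G_X$ is nominal, and $\bar c$ is fresh for the coset $\varsigma(X)=G_X$. Word hypotheses lie in $\theta(H_X)$ and the other hypotheses lie in $N_X$, so the context is satisfied.

*Step 4: the tests.* Leaves of different kinds, or on different variables, have different values. Suppose that $\tau\circ\theta(w)\in G_X$ for a test on $X$. The group $G_X$ fixes the copy of $o\in\Delta_X$, and $\tau$ fixes $W$ pointwise. Hence $w\cdot o=o$, and so $w\in H_X$.

It follows that $\tau=\rho\circ\theta(h)$ for some $\rho\in N_X$ and $h\in H_X$. Then $\theta(h)$ is trivial on $W$. Since $W$ contains a copy of $\Omega$, we get $\theta(h)=\mathrm{id}$. Thus $\tau\in N_X$. As $\mathrm{dom}(\tau)\subseteq\Gamma$ and $\kappa_X$ extends $\phi_X(o,-)$, the test passes. ∎

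### B.3 Complexity

*Proof (of Theorem 1).* By Lemmas 5 and 6, a tame schema is refutable iff $s\not\equiv_{E(\Gamma)}t$ for some diagram $\Gamma$ of polynomial size. This condition is in NP.

For hardness, take distinct atoms $a,b,d$, and represent true by $a$ and false by $b$. Define

$$\mathrm{not}(u)=(u\ b)\cdot a,\qquad\mathrm{nand}(u,v)=\mathrm{not}\big((a\ \ (b\ d)\cdot v)\cdot u\big).$$

The first expression has value $b$ if $u=a$, and value $a$ otherwise. On $\{a,b\}$ the two expressions compute the indicated connectives, and each uses its arguments once. Representing the $i$th propositional variable by $\mathrm{not}(P_i\cdot a)$ translates a formula into an expression $u$ of linear size. The formula is a tautology iff $\vdash u\approx a$ is valid, and also iff it is ground-valid. ∎

*Proof (of Theorem 2).* Hardness was just shown. For the upper bound, level the schema. The *skeleton* of a term is obtained by erasing suspended permutations and replacing all atom leaves by one marker.

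Suppose that the skeletons of $s$ and $t$ differ. Let $m$ exceed their heights, and give the $j$th variable $X_j$ a value $[a]\cdots[a]a$ of height $jm$. These values satisfy every context. At a topmost difference, either two constructors clash, or a suspension of some $X_j$ faces a term that is not a suspension of $X_j$. The value of such a term cannot have height $jm$. So the schema is refuted.

If the skeletons agree, then $s$ and $t$ are equal iff their corresponding leaves are. Without commutative symbols, a permutation fixes a ground term iff it fixes its support pointwise, by induction on the term. A ground refutation therefore exists iff, for some assignment, one of the following holds:

- two corresponding atom leaves have different values;
- for corresponding leaves $\pi\cdot X$ and $\pi'\cdot X$, some atom $d\notin\bar c$ is fixed by all hypotheses on $X$ and satisfies $\pi(d)\ne\pi'(d)$.

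For sufficiency, give the variables closed values, except that $\varsigma(X)=d$ in the second case. Both conditions can be checked by guessing polynomially many edges of the assignment, since finite partial injections extend to finite permutations. ∎

## C Proofs of Section 5

### C.1 Simulating a counter machine

*Proof (of Lemma 7).* Take a deterministic counter machine [13] that, started in $(q_0;n,0,\ldots,0)$, accepts if $n\in I_+$ and halts rejecting if $n\in I_-$. After every instruction, insert an increment of a new clock counter. After acceptance, let the machine empty all its $k$ counters, including the clock, and halt in state $q_1$.

The edges of its undirected configuration graph form finitely many families of two kinds:

- an *increment family* $(q,q',i)$ joins $(q,\bar n)$ to $(q',\bar n+\mathbf e_i)$ for all $\bar n\in\mathbb N^k$;
- a *zero family* $(q,q',i)$ joins $(q,\bar n)$ to $(q',\bar n)$ whenever $n_i=0$.

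Here $\mathbf e_i$ is a unit vector. A decrement is an increment read backwards.

If $n\in I_-$, the connected component $C$ of the initial configuration consists of the configurations whose runs end in the same rejecting configuration. The final clock value bounds the lengths of these runs, and each configuration has finitely many predecessors. So $C$ is finite and does not contain state $q_1$.

*Step 1: linear rules.* We use vectors $\mathbf z=(z_0,\ldots,z_k)\in\mathbb Z^{k+1}$. A *rule* links $(q,\mathbf z)$ with $(q',\mathbf z+\mathbf d)$ for all $\mathbf z$ in a coset $\mathbf p+\Lambda$ of a subgroup of $\mathbb Z^{k+1}$.

A zero family gives the rule that links $(q,\mathbf z)$ with $(q',\mathbf z)$ when $z_0=0$ and $z_i$ is odd. An increment family gives two new states $f,f'$ and five rules:

| From | To | Coset | $\mathbf d$ |
|---|---|---|---|
| $q$ | $f$ | $z_0=0$ | $0$ |
| $f$ | $f$ | all vectors | $\mathbf e_0-\mathbf e_i$ |
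| $f$ | $f'$ | $z_i=0$ | $0$ |
| $f'$ | $f'$ | all vectors | $2\mathbf e_i-\mathbf e_0$ |
| $f'$ | $q'$ | $z_0=0$ | $0$ |

Encode $(q,\bar n)$ by $(q,(0,2^{n_1},\ldots,2^{n_k}))$. The five rules can move $z_i$ into $z_0$ and then move it back doubled. So the codes of adjacent configurations are connected by links. Write $\mathbf z^{(n)}=(0,2^n,1,\ldots,1)$.

*Step 2: the system.* Take permutation variables $L,T_0,\ldots,T_k$, and an atom $a_q$ for each state, old or new. Put $T^{\mathbf z}=T_0^{z_0}\cdots T_k^{z_k}$ and $\langle q,\mathbf z\rangle=T^{\mathbf z}\cdot a_q$. The system $\mathcal E$ consists of:

- **(E1)** $T_iT_j\cdot a_q=T_jT_i\cdot a_q$ and $\mathrm{St}(T_0,\ldots,T_k;\ a_q,\ T_i\cdot a_q)$, for all $q,i,j$;
- **(E2)** $\mathrm{St}(L,T^{\mathbf y_1},\ldots,T^{\mathbf y_l};\ \langle q,\mathbf p\rangle,\ \langle q',\mathbf p+\mathbf d\rangle)$ for each rule, where $\mathbf y_1,\ldots,\mathbf y_l$ generate $\Lambda$;
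- **(E3)** $L\cdot\langle q_1,\mathbf z^{(0)}\rangle\ne\langle q_1,\mathbf z^{(0)}\rangle$.

The equation $\eta_n$ is $L\cdot\langle q_0,\mathbf z^{(n)}\rangle=\langle q_0,\mathbf z^{(n)}\rangle$.

*Step 3: acceptance excludes solutions.* In a solution, (E1) makes the stabiliser of $a_q$ in $\langle T_0,\ldots,T_k\rangle$ a normal subgroup containing the commutators of the generators. The $T_i$ therefore commute on the orbit of $a_q$.

Consider a rule and some $\mathbf y\in\Lambda$. Choose a word $g$ in the $T^{\mathbf y_j}$ with total exponent $\mathbf y$. Applying (E2) to $g^{-1}Lg$ shows that $L$ fixes $\langle q,\mathbf p+\mathbf y\rangle$ iff it fixes $\langle q',\mathbf p+\mathbf y+\mathbf d\rangle$. Thus being fixed by $L$ is preserved along links. If $n\in I_+$, the accepting run and $\eta_n$ contradict (E3).

*Step 4: rejection gives an invariant set.* Let $n\in I_-$, and let $\ell$ exceed all counter values in $C$. For $m\in\mathbb Z/2^\ell$, let $\nu(m)$ be its 2-adic valuation, with $\nu(0)=\ell$. For each machine state $q$, put

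$$V_q=\{\bar m\in(\mathbb Z/2^\ell)^k:(q;\nu(m_1),\ldots,\nu(m_k))\in C\}.$$

For an increment family $(q,q',i)$ we have

$$\bar m\in V_q\iff\bar m[i:=2m_i]\in V_{q'}.\tag{2}$$

Indeed, if $m_i\ne0$ then $\nu(2m_i)=\nu(m_i)+1$, and if $m_i=0$ both sides are false.

Let $Z=(\mathbb Z/2^\ell)^{k+1}$, and write $\bar z=(z_1,\ldots,z_k)$ for $\mathbf z\in Z$. Define a set $U$ of pairs as follows, where $f,f'$ belong to the family $(q,q',i)$:

$$\begin{aligned}(q,\mathbf z)\in U&\iff z_0=0\text{ and }\bar z\in V_q,\\(f,\mathbf z)\in U&\iff\bar z[i:=z_i+z_0]\in V_q,\\(f',\mathbf z)\in U&\iff\bar z[i:=z_i+2z_0]\in V_{q'}.\end{aligned}$$

Each rule, read modulo $2^\ell$, preserves membership in $U$ in both directions. For the rule from $f$ to $f'$, this is (2). For a zero family, it holds because odd residues have valuation zero. For the other rules it is immediate.

*Step 5: the solution.* Take as atoms the triples $(q,\mathbf z,\epsilon)$, where $q$ is any state, $\mathbf z\in Z$ and $\epsilon\in\mathbb Z/2$. Put $a_q=(q,0,0)$. Let $T_i$ add $\mathbf e_i$ to $\mathbf z$, and let $L$ change $\epsilon$ exactly when $(q,\mathbf z)\notin U$. These permutations generate a subgroup of a direct power of $(\mathbb Z/2)\wr Z$, hence a 2-group.

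Conditions (E1), (E3) and $\eta_n$ hold by construction. For (E2), consider the map

$$(q,\mathbf z,\epsilon)\mapsto(q',\mathbf z+\mathbf d,\epsilon)\qquad(\mathbf z\in\mathbf p+\Lambda\bmod2^\ell).$$

It is a bijection between two sets invariant under $L$ and the $T^{\mathbf y_j}$. By Step 4 it commutes with these permutations, so it preserves stabilisers. ∎

### C.2 Correctness of the reduction

*Proof (of Lemma 8).* (1) Suppose that there is a refutation, lying in $\mathcal T$ if the gadget is only ground-rigid. By Lemma 4, it meets all requirements.

Consider a condition $\mathrm{St}(h_1,\ldots,h_m;u,v)$, and let $H=\langle\theta(h_1),\ldots,\theta(h_m)\rangle$. We write $S$ and $S'$ also for their values. For $R\in\{S,S'\}$ and $h\in H$, the permutation $g=R^{-1}hR$ fixes the values of the corresponding variables $X,Y_1,Y_2$.

The value of $X$ obeys the gadget. So if $g$ fixes $a_1$ or $a_2$, then $gB=B$. Moreover, $g$ preserves $\mathrm{supp}(\varsigma(Y_j))$, which meets $B$ exactly in $a_j$. Hence $g$ then fixes both $a_1$ and $a_2$.

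It follows that $Ra_1$ and $Ra_2$ have the same stabiliser in $H$. Therefore so do $u$, $Sa_2=S'a_2$ and $v$. Thus $\theta$ solves $\mathcal E\cup\{\eta_n\}$, contradicting Lemma 7.

(2) Take the solution given by Lemma 7, acting on a finite set $\Omega$ that avoids $c$. Let it act in the same way on $r$ disjoint copies $\Omega\times\{j\}$ avoiding $c$, the first identified with $\Omega$.

For each St-condition, choose finite permutations $S,S'$ fixing $c$ such that

$$Sa_j=(u,j)\ \ (1\le j\le r),\qquad S'a_1=(v,1),\qquad S'a_j=(u,j)\ \ (2\le j\le r).$$

All requirements on atoms now hold. Define $H$ as in (1); it is a 2-group.

For $R\in\{S,S'\}$, the atoms $Ra_j$ lie in different $H$-orbits and have the same stabiliser in $H$. So the distinct $H$-translates of $RA$ are disjoint, and an element of $H$ preserving $RA$ fixes it pointwise. Let $D$ be the union of these translates.

Let $K\le\mathrm{Perm}(D)$ be generated by $R\Pi R^{-1}$ and the restriction of $H$ to $D$. Then $K$ is the wreath product of $\langle\Pi\rangle$ with the group that $H$ induces on the translates. In particular,

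$$K\cap\mathrm{Perm}(RA)=R\langle\Pi\rangle R^{-1},\tag{3}$$

and $K$ is a 2-group if $\langle\Pi\rangle$ is one.

Choose $x$ with stabiliser $K\circ\mathrm{Fix}(D)$, and put $\varsigma(X)=R^{-1}\cdot x$. The name $c$ is fresh for this value, and the hypotheses on $X$ hold. Let $\pi$ be forbidden. If $\pi$ moves $c$, then $R\pi R^{-1}$ does not preserve $D$, so it does not fix $x$. If $\pi$ fixes $c$, the same conclusion follows from (3).

For $j=1,2$, let $D_j$ be the $H$-orbit of $Ra_j$. Choose $y_j$ with stabiliser $H|_{D_j}\circ\mathrm{Fix}(D_j)$, and put $\varsigma(Y_j)=R^{-1}\cdot y_j$. Since $D_j\cap RB=\{Ra_j\}$ and $c\notin D_j$, the hypotheses and the requirement on $Y_j$ hold.

All these values can be taken to be cosets, viewed in one algebra $\mathcal T(\mathcal X)$. If $\langle\Pi\rangle$ is a 2-group, Lemma 2(1) provides them in $\mathcal T$. By Lemma 4, the conclusion of $\mathcal S_n$ fails.

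(3) Every instance of the new schema is an instance of the old one, so (1) is preserved. Conversely, take a refutation $(\theta,\varsigma)$ of the old schema. Choose a finite set $D$ avoiding $c$ that contains the other atoms of the schema, the domains of the $\theta(P_i)$, and the supports of the $\varsigma(X)$.

Choose a finite permutation $Q$ fixing $c$ such that the finitely many sets $Q^{-i}D$ are pairwise disjoint. Put

$$P=\prod_iQ^{-i}\,\theta(P_i)\,Q^i.$$

Then $Q^iPQ^{-i}$ agrees with $\theta(P_i)$ on $D\cup\{c\}$. By induction, every atom expression keeps its value, and every permutation expression keeps its restriction to this set. So $\varsigma$ still gives a refutation. ∎

### C.3 The main theorems

*Proof (of Theorems 3 and 4).* A permutation of type $(2,3)$ generates the same group as its two cycles. The decidable case of Theorem 3 therefore follows from Theorem 1.

Ground refutability is recursively enumerable, by enumerating assignments and ground terms. For general refutability, take a refutation in any algebra and let

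$$\mathcal X=\coprod_X\mathrm{Perm}(\mathbb A)/\mathrm{Stab}(\varsigma(X)).$$

The identity cosets give a refutation in $\mathcal T(\mathcal X)$, because evaluation in the original algebra preserves equalities. Each stabiliser has a finite description $K\circ\mathrm{Fix}(D)$, where $D$ is the support and $K\le\mathrm{Perm}(D)$. Given these descriptions, a refutation can be checked as in Section 4.1. So both kinds of validity are in $\Pi^0_1$.

For Theorem 3, apply Lemma 8 to the gadget of Lemma 3(1) for some $\lambda\in\Xi\setminus\{(2),(3),(2,3)\}$. For Theorem 4(1), apply it to the gadget of Lemma 3(2), using ground refutations. In each case, the set of $n$ for which $\mathcal S_n$ is refutable is recursively enumerable, contains $I_-$, and is disjoint from $I_+$.

A recursively enumerable set that separates an effectively inseparable pair of recursively enumerable sets is creative, and hence $\Sigma^0_1$-complete [16]. This proves both hardness claims. The context is independent of $n$, and Lemma 8(3) leaves two permutation variables.

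Finally, use the gadget of Lemma 3(1) for $\lambda=(2,2)$. Then $\mathcal S_n$ is valid for $n\in I_+$ and has a ground refutation for $n\in I_-$. A decidable set as in Theorem 4(2) would therefore separate $I_+$ from $I_-$, which is impossible. ∎
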